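# The Value of Observing a Markovian Source for Version Innovation Age in Energy-Harvesting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an energy harvesting sensor gains by watching the source it reports, when performance is measured by the average untruncated Version Innovation Age (VIA). The source is any irreducible finite Markov chain, producing versions at rate $\nu>0$. The best policy that ignores the source achieves $\nu A^*$, where $A^*$ is the optimal average Age of Information (AoI). For Bernoulli energy arrivals and independent erasures with feedback, we prove that no causal policy improves on this by more than $G+\nu/8$ versions, whatever the battery size, harvesting rate and erasure probability. Here $G$ is an explicit constant of the source, and for a two-state source the bound is below one version. For a fixed source and channel, the gain converges to $G$ as the harvesting rate vanishes and the battery grows, at any relative speed. A simple rule built from the AoI-optimal thresholds attains this limit. For arbitrary harvesting and channel processes independent of the source, the gain is $O(\sqrt{A^*})$, and this order occurs under periodic harvesting statistics.

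## I. Introduction

Semantics-aware communication rests on the premise that a sensor should decide when to transmit by looking at its data as well as its clock [1]. The Age of Information (AoI) [2] measures only elapsed time. The Version Age of Information (VAoI) [3] counts the versions that the receiver has missed, and the Version Innovation Age (VIA) [4] counts the missed state changes of a Markov source. For energy harvesting (EH) sensors with finite batteries, AoI-optimal threshold policies were studied in [5]–[7], and their VAoI counterparts in [8], [9]. The work in [10] formulated VIA minimization for a two-state source as a Markov decision process (MDP), showed that a threshold policy is optimal, and reported gains over greedy and randomized transmission. Those baselines neither observe the source nor manage the battery, so the comparison leaves open how much of the gain comes from observing the source. The question is better understood without a battery. The authors of [11] obtained the optimal VAoI in closed form for Bernoulli versions under an average rate constraint. The study in [12] used martingales to compare count-based and time-based clearing of Poisson arrivals. For the squared estimation error of a Wiener process, observing the signal is worth a factor of three at low sampling rates [13], [14]. We know of no earlier bound on the corresponding gain in version age with a finite battery.

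This paper bounds that gain for every irreducible finite Markov source. With memoryless harvesting and erasures, the gain is at most an explicit constant of the source, although the VIA itself diverges as energy becomes scarce (Theorem 1). The constant is asymptotically exact for scarce energy and large batteries. In that regime the design separates: one solves the AoI problem, which does not involve the source, applies its thresholds to the version count, and transmits in one distinguished source state (Theorem 2). For two-state sources, the gain is always less than one version (Corollary 1). For general harvesting and channel processes it can be unbounded, and its worst-case order is the square root of the optimal AoI (Theorem 3). The main tool is a curvature bound on the AoI value function that is uniform in all link parameters.

## II. System Model

Time is slotted. The source $\{X_t\}_{t\ge0}$ is a stationary irreducible Markov chain on a finite set, with transition matrix $P$ and stationary law $\mu$. The variable $v_t=v(X_{t-1},X_t)\in\{0,1\}$ indicates a new version, and we assume $\nu=\mathbb E v_t>0$. The VIA corresponds to $v(x,x')=\mathbf 1\{x\ne x'\}$, but the general results allow any such function $v$. For a symmetric two-state source, the state changes are i.i.d. and the VIA is the usual VAoI.

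The sensor has a battery of finite capacity $B\ge1$. In slot $t$ it holds $e_t$ energy units and chooses $\alpha_t\in\{0,1\}$ with $\alpha_t\le e_t$, where $\alpha_t=1$ is a transmission attempt. Let $b_t\in\{0,1\}$ be the energy arrival, $h_t\in\{0,1\}$ the channel state, and $d_t=\alpha_th_t$ the delivery indicator. Feedback is immediate and error-free. The battery, the VIA $\Delta_t$ and the AoI $a_t$ evolve as

$$
\begin{aligned}
e_{t+1}&=\min\{e_t+b_t-\alpha_t,B\},\\
\Delta_{t+1}&=(1-d_t)\Delta_t+v_{t+1},\\
a_{t+1}&=(1-d_t)a_t+1,
\end{aligned}\tag{1}
$$

starting from $e_1=B$, $\Delta_1=v_1$ and $a_1=1$. This is the model of [10], with a general source and without the cap $\Delta_{\max}$ on the VIA.

We call the link *memoryless* if $\{b_t\}$ and $\{h_t\}$ are i.i.d. sequences, independent of each other and of the source, with $\Pr[b_t=1]=\beta\in(0,1)$ and $\Pr[h_t=1]=p_s\in(0,1]$. We write $p_f=1-p_s$ and

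$$T=\frac1{\beta p_s}.$$

The long-run delivery rate is then at most $1/T$. The link is assumed memoryless except in Proposition 1 and Theorem 3.

## III. Problem Formulation

A causal policy $\pi$ chooses $\alpha_t$ from $X_0,\dots,X_t$, past energy arrivals, past feedback and private randomness. Its cost and the optimal cost are

$$\theta(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\Delta_t,\qquad \theta^*=\inf_\pi\theta(\pi).$$

A policy is *blind* if it does not use the source. Let $A^*$ be the infimum of $\limsup_n\frac1n\sum_{t\le n}\mathbb Ea_t$ over blind policies. This is the value of the following MDP, in which we allow the age to be any real number.

- **States:** pairs $(e,y)\in\{0,\dots,B\}\times\mathbb R$ of battery level and age.
- **Actions:** idle, or transmit if $e\ge1$.
- **Transitions:** the battery follows (1). The age becomes $1$ after a delivery and $y+1$ otherwise.
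- **Cost:** the age $y$.

With $e^\uparrow=\min\{e+1,B\}$, its dynamics are described by the operators

$$
\begin{aligned}
\mathcal HF(e,y)&=(1-\beta)F(e,y+1)+\beta F(e^\uparrow,y+1),\\
\mathcal SF(e,y)&=p_fF(e-1,y)+p_sF(e-1,0)\qquad(e\ge1).
\end{aligned}
$$

We set $\mathcal MF=\min\{F,\mathcal SF\}$ for $e\ge1$, and $\mathcal MF=F$ for $e=0$.

### A. Source Constants

Let $r(x)=\mathbb E[v_1\mid X_0=x]$, and let $g$ be the unique solution of the Poisson equation $g=r-\nu+Pg$ with $\sum_x\mu(x)g(x)=0$. Then

$$\xi_t=v_t-\nu+g(X_t)-g(X_{t-1})$$

is a bounded stationary martingale difference sequence. This decomposition is standard [15, Ch. 17].

**Definition 1.** Let $\sigma^2=\mathbb E\xi_t^2$, let $x^*$ be a minimizer of $g$, and let $\gamma=-g(x^*)\ge0$. The *gain constant* of the source is

$$G=\frac{\sigma^2}{2\nu}+\gamma .$$

The ratio $\sigma^2/\nu$ is the limiting variance-to-mean ratio of the version count. The state $x^*$ is the calmest state: starting there, the source produces $\gamma$ fewer versions in expectation than in stationarity.

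### B. Analytical Results

**Proposition 1.** *Suppose that the energy and channel processes are independent of the source. Then the optimal average VIA over blind policies is $\nu A^*$. Moreover, under any policy, the effective age*

$$y_t=a_t+\frac1\nu\sum_{s=t-a_t+1}^t\xi_s$$

*satisfies*

$$y_{t+1}=(1-d_t)y_t+1+\xi_{t+1}/\nu,\tag{2}$$

$$\Delta_t=\nu y_t+g(X_{t-a_t})-g(X_t).\tag{3}$$

*In particular, $\mathbb E\Delta_t\ge\nu\,\mathbb Ey_t-\gamma$.*

*Proof.* By (1), $\Delta_t=\sum_{s=t-a_t+1}^tv_s$. Under a blind policy $a_t$ is independent of the source, so $\mathbb E\Delta_t=\nu\,\mathbb Ea_t$. Equation (2) follows from the recursion for $a_t$, and (3) follows by summing the definition of $\xi_s$. Finally, $g\ge-\gamma$ and $\mathbb Eg(X_t)=0$. ∎

The gain from observing the source is therefore $\nu A^*-\theta^*$. By (2), the VIA problem is essentially the AoI problem with martingale noise added to the age. The benefit of this noise is governed by the curvature of the AoI value function, which we now bound. Primes denote right derivatives in $y$.

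**Proposition 2.** *For a memoryless link there is a function $W$, not depending on the source, such that*

$$A^*+W(e,y)=y+\mathcal M\mathcal HW(e,y)\tag{4}$$

*for all $e$ and all real $y$. With $\Gamma=\mathcal HW-\mathcal S\mathcal HW$, it has the following properties.*

*(a) $W(e,\cdot)$ is concave and nondecreasing, and $W'(e,y)$ is nonincreasing in $e$.*

*(b) $W'(e,y)-W'(e,y+1)\le1$.*

*(c) For $e\ge1$, $\Gamma(e,\cdot)$ is strictly increasing and has a unique zero $\tau(e)$, and $\tau(1)\ge\dots\ge\tau(B)\ge0$. With $\tau(0)=\infty$, transmitting exactly when $a_t\ge\tau(e_t)$ attains $A^*$.*

*(d) $|\Gamma(e,y)|\le|y-\tau(e)|$ for $y\ge\tau(e)-1$, and $W'(e,y)\le4T+4$ for $y\ge-1$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For every source as in Section II and every memoryless link,*

$$0\le\nu A^*-\theta^*\le G+\frac{\nu\beta p_s}{8}.$$

*Proof.* See Appendix B. ∎

For the opposite direction, define the policy $\pi^\circ$ by

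$$\alpha_t=\mathbf 1\{X_t=x^*\ \text{and}\ \Delta_t\ge\nu\,\tau(e_t)\}.\tag{5}$$

It needs only two facts about the source: the version rate and the calmest state.

**Theorem 2.** *For every source as in Section II and every $p_s$, there is a constant $C$, independent of $\beta$ and $B$, such that on a memoryless link*

$$\theta^*\le\theta(\pi^\circ)\le\nu A^*-G+C\Big(\sqrt\beta+\frac1{\sqrt B}\Big).$$

*Consequently, if $\beta\to0$ and $B\to\infty$ in any manner, then*

$$\theta^*=\nu A^*-G+o(1)\qquad\text{and}\qquad\theta(\pi^\circ)-\theta^*\to0.$$

*Proof.* See Appendix C. ∎

These errors are additive, whereas $\theta^*$ is of order $1/\beta$. The battery needed to come within a prescribed error of the gain $G$ does not grow as $\beta\to0$.

**Corollary 1.** *Consider the VIA of a two-state source with switching probabilities $0<p\le q\le1$, on a memoryless link. Then*

$$\nu=\frac{2pq}{p+q},\qquad G=\frac{q(1-p)}{p+q},$$

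*and $\nu A^*-\theta^*<1$. If $p=q$, then $\nu A^*-\theta^*<1/2$. Neither constant can be lowered.*

*Proof.* Let state $0$ be left with probability $p$. Then $g=(r-\nu)/(p+q)$, so $\gamma=p(q-p)/(p+q)^2$. From state $0$ we have $\xi_t=2q(v_t-p)/(p+q)$, and from state $1$ we have $\xi_t=2p(v_t-q)/(p+q)$. Hence

$$\frac{\sigma^2}{2\nu}=\frac{(1-p)q^2+(1-q)p^2}{(p+q)^2},$$

and adding $\gamma$ gives $G$. By Theorem 1, the gain is at most $G+\nu/8=q(1-3p/4)/(p+q)$, which proves both bounds. Finally, $G\to1$ as $p\to0$ with $q$ fixed, and $G\to1/2$ as $p=q\to0$. Theorem 2 then gives sharpness. ∎

In the last result, $\{(b_t,h_t)\}$ has an arbitrary law. The sensor may also have side information about this process, available equally to blind policies. The process and the side information are jointly independent of the source.

**Theorem 3.** *(i) On such a link, suppose that $A^*<\infty$. Let $T\ge1$ be any number such that $\limsup_n\frac1n\sum_{t\le n}\mathbb Ed_t\le1/T$ for every policy. Then*

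$$\nu A^*-\theta^*\le G+\sigma\sqrt{2A^*-1-T}.$$

*(ii) There is a sequence of links with $B=1$, no erasures, and independent energy arrivals with periodic probabilities, along which $A^*\to\infty$ and, for every fixed source with $\sigma>0$,*

$$\nu A^*-\theta^*\ge(1-o(1))\,\sigma\sqrt{\frac{A^*}{32\pi}}.$$

*Proof.* See Appendix D. ∎

Thus the memoryless assumption cannot be removed from Theorem 1. On all these links, however, the relative gain is $O(1/\sqrt{A^*})$ for a fixed source.

## IV. Numerical Results

Table I evaluates the closed forms of Corollary 1. The first two sources are used in the experiments of [10]. The last column bounds the gain for all $B$, $\beta$ and $p_s$.

**Table I.** Source constants for two-state sources, to three decimals.

| $(p,q)$ | $\nu$ | $\sigma^2/(2\nu)$ | $\gamma$ | $G$ | $G+\nu/8$ |
|---|---|---|---|---|---|
| $(0.4,0.7)$ | 0.509 | 0.283 | 0.099 | 0.382 | 0.445 |
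| $(0.5,0.6)$ | 0.545 | 0.231 | 0.041 | 0.273 | 0.341 |
| $(0.1,0.1)$ | 0.100 | 0.450 | 0 | 0.450 | 0.463 |
| $(0.01,0.9)$ | 0.020 | 0.968 | 0.011 | 0.979 | 0.982 |

The greedy policy is blind, and in steady state its deliveries are i.i.d. with probability $1/T$. Its average VIA is therefore $\nu T$, and the improvement over it splits as

$$\nu T-\theta^*=\nu(T-A^*)+(\nu A^*-\theta^*).$$

The first term comes from energy management and the second from observing the source. For $(p,q)=(0.5,0.6)$ and $\beta=p_s=0.1$, the greedy policy has an untruncated average VIA of $54.5$. The second term is at most $0.274$ for every battery size.

With three states, $G$ can be arbitrarily large. Let state $0$ move to state $1$ with probability $\varepsilon$ and otherwise stay. Let states $1$ and $2$ swap with probability $1-\varepsilon$ and otherwise move to $0$. Then $G\ge\gamma=(1-\varepsilon)/(4\varepsilon)$. Observation can thus be valuable for a source that alternates between long bursts and long silences.

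## V. Conclusion

On a memoryless EH link, the optimal untruncated VIA equals $\nu$ times the optimal AoI, less a gain bounded by a constant of the source. For scarce energy and large batteries the gain converges to $G$, and the AoI thresholds applied in the calmest state attain it. For general links independent of the source, the worst-case gain has square-root order. We have not determined the limiting gain for a fixed small battery or the best constant in Theorem 3. Capped and nonlinear costs also remain open.

## Appendix A: Proof of Proposition 2

We propagate inequalities through the dynamic programming operators, as in [16], and then use a vanishing discount, as in [17].

**An invariant class.** Write $D_F(e,y)=F(e-1,y)-F(e,y)$ and $\Gamma_F=F-\mathcal SF$ for $e\ge1$. Let $\mathcal C$ consist of the functions $F$ with the following properties.

- (P1) $F(e,\cdot)$ is concave and nondecreasing.
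- (P2) $D_F$ is nonnegative and nondecreasing in $y$.
- (P3) $F(e,\cdot)-p_fF(e-1,\cdot)$ is nondecreasing. Equivalently, $\Gamma_F$ is nondecreasing in $y$.
- (P4) $D_F\le\mathcal SD_F$ for $e\ge2$. Equivalently, $\Gamma_F$ is nondecreasing in $e$.

Property (P3) is the inequality behind the threshold theorem of [10]. The class $\mathcal C$ is a convex cone, is closed under pointwise limits, and contains the constants and the function $y$.

The shift $F(e,y)\mapsto F(e,y+1)$ clearly preserves (P1)–(P3). It preserves (P4) because $D_F(e-1,0)\le D_F(e-1,1)$. The map $F(e,y)\mapsto F(e^\uparrow,y)$ also preserves $\mathcal C$. Here only $e=B$ needs checking, where the new $D$ is zero and the function in (P3) is $p_sF(B,\cdot)$. Hence $\mathcal H$ preserves $\mathcal C$.

Now let $F\in\mathcal C$ and $V=\mathcal MF=F-\Gamma_F^+$, with $\Gamma_F^+(0,\cdot)=0$. Property (P1) is preserved by minima. We have

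$$D_V(e,y)=D_F(e,y)+\Gamma_F^+(e,y)-\Gamma_F^+(e-1,y).$$

For $s\le s'$, the difference $(s')^+-s^+$ equals $\min\{(s')^+,s'-s\}$. So (P4) gives $D_V\ge D_F$ and

$$D_V(e,y)=\min\Big\{\max\big\{D_F(e,y),\ p_s[F(e-1,y)-F(e-1,0)]\big\},\ \mathcal SD_F(e,y)\Big\},$$

where the last argument is omitted for $e=1$. Every argument is nondecreasing in $y$, which proves (P2). For $e\ge2$ we get $D_V\le\mathcal SD_F\le\mathcal SD_V$, which is (P4). Finally,

$$V(e,y)-p_fV(e-1,y)=\min\{F(e,y)-p_fF(e-1,y),\ p_sF(e-1,0)\}+p_f\Gamma_F^+(e-1,y)$$

is nondecreasing in $y$, which is (P3). Hence $\mathcal M$ preserves $\mathcal C$.

**Curvature.** Fix $\rho\in(0,1)$. The absolute cost grows at most linearly in time, so value iteration from zero converges pointwise to the discounted value function. Thus

$$W_\rho=y+\rho\,\mathcal M\mathcal HW_\rho,\qquad W_\rho\in\mathcal C,\qquad 0\le W_\rho'\le\frac1{1-\rho}.$$

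Let $U_\rho=\mathcal HW_\rho$ and $\kappa=\sup_{e,y}[W_\rho'(e,y)-W_\rho'(e,y+1)]<\infty$.

If $e=0$ or $\Gamma_{U_\rho}(e,y)<0$, then idling is optimal near $y$. By (P2),

$$W_\rho'(e,y)=1+\rho U_\rho'(e,y)\le1+W_\rho'(e,y+1).$$

Otherwise, by (P3), transmitting is optimal on all of $[y,\infty)$. On that half-line $W_\rho'(e,\cdot)=1+\rho p_fU_\rho'(e-1,\cdot)$, so $W_\rho'(e,y)-W_\rho'(e,y+1)\le\rho p_f\kappa$.

Hence $\kappa\le\max\{1,\rho p_f\kappa\}$, and so $\kappa\le1$. Equivalently, $W_\rho(e,y+1)-W_\rho(e,y)+y$ is nondecreasing in $y$. This form passes to pointwise limits.

**Average cost.** Let $\overline W_\rho=W_\rho-W_\rho(B,1)$. It is nonnegative for $y\ge1$ by (P1) and (P2). The policy that transmits exactly when the battery is full reaches $(B,1)$ in a time with geometric tails. Hence $\overline W_\rho(e,1)$ and $\overline W_\rho(e,2)$ are bounded uniformly in $\rho$.

By concavity and the curvature bound, the functions $\overline W_\rho$ are locally Lipschitz, uniformly in $\rho$. Along a subsequence $\rho\to1$ they converge to some $W\in\mathcal C$, which satisfies (a) and (b). The discounted equation then shows that $(1-\rho)W_\rho(B,1)$ converges to some $\lambda$, and that (4) holds with $\lambda$ in place of $A^*$.

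For nonnegative costs, the upper Abel limit is at most the upper Cesàro limit. Thus $\lambda\le A^*$. Conversely, telescoping (4) under the minimizing actions, and using $W\ge0$ on $y\ge1$, gives a policy with average AoI at most $\lambda$. Hence $\lambda=A^*$, and this policy is optimal.

**Property (c).** Let $U=\mathcal HW$. Equation (4) shows that $W-y\in\mathcal C$, so $U-y\in\mathcal C$. By (P3), $\Gamma(e,y)-p_sy$ is nondecreasing in $y$. The continuous function $\Gamma(e,\cdot)$ therefore has a unique zero, and the zeros are ordered by (P4). They are nonnegative because $\Gamma(e,0)=-D_U(e,0)\le0$.

**Property (d).** For $y\ge\tau(e)-1$,

$$U'(e,y)\le W'(e,y+1)=1+p_fU'(e-1,y+1)\le1+p_fU'(e-1,y).$$

Thus $0\le\Gamma'(e,y)\le1$ there, which gives the first claim.

For the second, let $f(y)=W(0,y)-W(0,0)$ and $y\ge1$. Equation (4) at $(0,y)$, $(1,y)$ and $(0,0)$ gives

$$D_W(1,y)\ge p_s[U(0,y)-U(0,0)]=p_s[f(y)-y].$$

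Equation (4) at $(0,y-1)$ and concavity give

$$\beta D_W(1,y)=y-1-A^*+f(y)-f(y-1)\le y+f(y)/y.$$

Combining the two at $y=2T$ yields $W'(0,2T)\le f(2T)/(2T)\le2T+2$. Applying (b) at most $2T+2$ times, together with (a), gives $W'(e,y)\le4T+4$ for $y\ge-1$. ∎

## Appendix B: Proof of Theorem 1

The gain is nonnegative by Proposition 1. For the upper bound, we smooth $W$ over one slot. Define

$$\Phi(e,y)=\int_{-1/2}^{1/2}W(e,y+u)\,du,$$

$$R(e,y)=\Phi'(e,y)=W(e,y+\tfrac12)-W(e,y-\tfrac12),\qquad\Psi(e,y)=y+R(e,y).$$

By Proposition 2(a),(b), $R$ is nonincreasing in $y$, $\Psi$ is nondecreasing in $y$, and both are $1$-Lipschitz. Also

$$W(e,y)-\Phi(e,y)=\int_0^{1/2}\!\!\int_0^u\big[W'(e,y-s)-W'(e,y+s)\big]\,ds\,du\in[0,\tfrac18].\tag{6}$$

Fix a causal policy. Write $\hat y_t=(1-d_t)y_t+1$ and $\zeta_{t+1}=\xi_{t+1}/\nu$, so that $y_{t+1}=\hat y_t+\zeta_{t+1}$. In (4), idling exceeds the minimum by $\Gamma^+$ and transmitting exceeds it by $\Gamma^-$. Define the averaged excess

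$$\ell_t=\begin{cases}\int_{-1/2}^{1/2}\Gamma^+(e_t,y_t+u)\,du,&\alpha_t=0,\\[2pt] \int_{-1/2}^{1/2}\Gamma^-(e_t,y_t+u)\,du,&\alpha_t=1.\end{cases}$$

Apply (4) at $(e_t,y_t+u)$ and average over $u$. Since $(b_t,h_t)$ is independent of the past and of $\alpha_t$,

$$A^*+\mathbb E\Phi(e_t,y_t)=\mathbb E\big[y_t-\ell_t+\Phi(e_{t+1},\hat y_t)+d_t\,(W-\Phi)(e_{t+1},1)\big].\tag{7}$$

Next,

$$\Phi(e_{t+1},y_{t+1})=\Phi(e_{t+1},\hat y_t)+R(e_{t+1},\hat y_t)\,\zeta_{t+1}-\tfrac12\zeta_{t+1}^2+\chi_t,$$

where

$$\chi_t=\int_0^{\zeta_{t+1}}\big[\Psi(e_{t+1},\hat y_t+s)-\Psi(e_{t+1},\hat y_t)\big]\,ds\in\big[0,\tfrac12\zeta_{t+1}^2\big].$$

The term linear in $\zeta_{t+1}$ has mean zero. Substituting into (7) gives the exact identity

$$
\begin{aligned}
\mathbb Ey_t={}&A^*-\frac{\sigma^2}{2\nu^2}+\mathbb E[\ell_t+\chi_t]-\mathbb E\big[d_t(W-\Phi)(e_{t+1},1)\big]\\
&+\mathbb E\Phi(e_t,y_t)-\mathbb E\Phi(e_{t+1},y_{t+1}).
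\end{aligned}\tag{8}
$$

We may assume $\theta(\pi)<\infty$, so that $\mathbb E\Delta_{n+1}$ is bounded along a subsequence. By concavity, $\Phi$ grows at most linearly in $y^+$. By (3), $\mathbb E\Phi(e_{n+1},y_{n+1})$ is then bounded above along that subsequence.

Sum (8) over $t\le n$, drop $\ell_t+\chi_t\ge0$, and use (6) together with $\sum_{t\le n}\mathbb Ed_t\le p_s(B+\beta n)$. This gives

$$\limsup_n\frac1n\sum_{t\le n}\mathbb Ey_t\ge A^*-\frac{\sigma^2}{2\nu^2}-\frac{\beta p_s}8.$$

The theorem follows from $\mathbb E\Delta_t\ge\nu\,\mathbb Ey_t-\gamma$. ∎

## Appendix C: Proof of Theorem 2

We show that the two terms dropped from (8) are small under $\pi^\circ$. Both are controlled by how far the deliveries are from being periodic. In this appendix, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the source and $p_s$. They may change from line to line. Note that $\beta T=1/p_s$.

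We consider two policies: the blind policy of Step 1 and $\pi^\circ$. Under each, the relevant state process regenerates at a delivery that leaves the battery empty. From every state, this happens within a fixed number of slots with probability bounded away from zero, where both quantities may depend on all parameters. So there is a unique stationary law, it has all moments, and it gives the long-run averages. All expectations below are stationary, and we omit the index $t$.

**Step 1: the optimal AoI is close to that of periodic delivery.** We claim that

$$2A^*-1-T\le C(T/B+1).\tag{9}$$

Let $k=\lceil T\rceil$, and transmit exactly when $a\ge k$ and $e\ge1$. Put $z=B-e+\beta\min\{a,k\}\ge0$. Its increment is $\delta+w$, where $w$ indicates a battery overflow and

$$\delta=\alpha-b+\beta\mathbf 1\{a<k\}-d\beta(k-1).$$

The conditional mean of $\delta$ is zero when $a<k$. At an attempt it is $1-\beta-(k-1)/T\le0$. When $a\ge k$ and $e=0$ it is $-\beta$, and then $z\ge B$. Also $\mathbb E(\delta+w)^2\le C\beta$ and $zw\le\beta kb\le Cb$. Stationarity of $z^2$ therefore gives

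$$2\beta B\Pr[a\ge k,\ e=0]\le C\beta .$$

Attempts have rate at most $\beta$, so $\Pr[a\ge k]\le C/B+\beta$.

Each value of the age has probability at most $1/T$, so $\mathbb E[a;\,a\le k]\le T/2+C$. Once $a\ge k$, any event $\{b_s=1,h_{s+1}=1\}$ forces a delivery by slot $s+1$. Hence $\Pr[a\ge k+j+1]\le(1-1/T)^j\Pr[a\ge k]$ for $j\ge0$. It follows that $\mathbb E[a;\,a>k]\le(k+T)\Pr[a\ge k]$, which proves (9).

**Step 2: identities for $\pi^\circ$.** From now on the policy is (5). All deliveries occur at $x^*$, so (3) gives

$$\nu y=\Delta+g(X)+\gamma\ge0,$$

and $y=\Delta/\nu$ at every attempt. Define

$$\eta=\mathbb E[\ell+\chi],\qquad Q=\mathbb E[d\,(y-T)^2].$$

By (6) and (8),

$$\mathbb Ey\le A^*-\frac{\sigma^2}{2\nu^2}+\eta,\qquad\theta(\pi^\circ)=\nu\,\mathbb Ey-\gamma\le\nu A^*-G+\nu\eta.\tag{10}$$

Stationarity of $y$ and $y^2$ in (2) gives

$$\mathbb E[dy]=1,\qquad\mathbb E[dy^2]=2\mathbb Ey-1+\sigma^2/\nu^2.$$

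Since $\mathbb Ed\le1/T$, we have $Q\le\mathbb E[dy^2]-T$ and $\mathbb E[dy^2]\le2Q+2T$. With (9) and (10), this yields

$$Q\le C(T/B+1)+2\eta,\qquad\mathbb Ey\le Q+T+1.\tag{11}$$

**Step 3: time spent near or above the threshold.** Let $K=2+\max|\zeta|$. Define the event $\mathcal A=\{y\ge\tau(e)-K\}$ and the overshoot $\omega=(y-\tau(e))^+$. Every attempt occurs on $\mathcal A$.

On $\mathcal A$ we have $\Delta\ge\nu\tau(e)-C$. Since the source is irreducible and $\nu>0$, with probability at least $c$ it produces the missing versions and then visits $x^*$, all within $C$ slots. Until the next attempt, $\tau(e)$ cannot increase and $y$ can fall by at most $C$.

Let $f$ be any of $0$, $y$ and $\omega$. From a slot in $\mathcal A$, with probability at least $c$ there is thus an attempt within $C$ slots at which $f+1$ is at least $c$ times its present value. By stationarity,

$$\mathbb E[(f+1)\mathbf 1_{\mathcal A}]\le C\,\mathbb E[\alpha(f+1)].$$

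Since $\mathbb E\alpha\le\beta$ and $\mathbb E[\alpha y]=1/p_s$, we obtain

$$\Pr[\mathcal A]\le C\beta,\qquad\mathbb E[y\mathbf 1_{\mathcal A}]\le C,\qquad\mathbb E\omega\le C\,\mathbb E[\alpha\omega]+C\beta.\tag{12}$$

**Step 4: the term $\ell$.** We first show that

$$\mathbb E[\alpha(T-\tau(e))^+]\le C\,\mathbb E[\alpha(T-y)^+]+C\beta.\tag{13}$$

Consider a delivery in slot $t$ at a battery level $e$ with $\tau(e)<T$. Let $u=\max\{\tau(e),T/2\}$ and $j=\lceil\nu T/2\rceil$. With probability at least $1-\exp(-\nu/2)$, energy arrives in one of the slots $t,\dots,t+j-1$. In that case, unless an attempt comes earlier, the battery level is at least $e$ from slot $t+j$ until the next attempt.

Let $s\ge t+j$ be the first slot at which $X_s=x^*$ and at least $\nu u$ versions have appeared since $t$. Since $j\le\nu u+1$, that number of versions is at most $\nu u+C$ with probability at least $1/2$, independently of the arrivals.

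When both events occur, the next attempt comes no later than $s$, so it has $y\le u+C$. Because $\tau(e)\ge0$, that attempt satisfies

$$(T-y)^+\ge\tfrac12(T-\tau(e))-C.$$

Distinct deliveries have distinct next attempts, and each attempt succeeds with probability $p_s$. Averaging over time proves (13).

Now $\omega\le|y-T|+(T-\tau(e))^+$, and the Cauchy–Schwarz inequality gives $\mathbb E[\alpha|y-T|]\le\sqrt{\beta Q/p_s}$. By Proposition 2(c),(d), $\ell\le(\omega+1)\mathbf 1_{\mathcal A}$. So (12) and (13) imply

$$\mathbb E\ell\le C\sqrt{\beta Q}+C\beta.\tag{14}$$

**Step 5: the term $\chi$.** Let $J=R(e,y)-R(e^\uparrow,y)$. By Proposition 2(a),(d), $0\le J\le R(e,y)\le CT$. Below the threshold, (4) gives $W'=1+(\mathcal HW)'$. Hence, off $\mathcal A$ and for $|s-y|\le K$,

$$\Psi'(e,s)=\beta\big[W'(e,s+\tfrac12)-W'(e^\uparrow,s+\tfrac12)\big]=\beta J+O(\beta),\tag{15}$$

where the last step uses Proposition 2(a),(b). So $\chi\le C\beta(J+1)$ on $\mathcal A^c\cap\{b=0\}$. Since $\chi\le C$ always, (12) gives

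$$\mathbb E\chi\le C\beta\,\mathbb E[J\mathbf 1_{\mathcal A^c}]+C\beta.\tag{16}$$

To bound $J$, put $Z_t=\Psi(e_t,y_t)-T$. Let $\hat Z_t=Z_{t+1}$ if $d_t=0$, and $\hat Z_t=y_t-T$ if $d_t=1$. We claim that

$$\big|\mathbb E[\hat Z-Z\mid e,X,\Delta]\big|\le C(\beta+\mathbf 1_{\mathcal A}).\tag{17}$$

There are three cases.

- *Off $\mathcal A$.* Equation (4) gives $\Psi(e,y)=(1-\beta)\Psi(e,y+1)+\beta\Psi(e^\uparrow,y+1)$. If $b=0$, the noise changes $\Psi$ by $\beta J\zeta+O(\beta)$ by (15), and $\zeta$ is conditionally centered. If $b=1$, which has probability $\beta$, the noise changes $\Psi$ by $O(1)$.
- *On $\mathcal A$, with $\alpha=0$.* Here $\hat Z-Z=-bJ+O(1)$, and $\beta J\le C$.
- *With $\alpha=1$.* Here $y\ge\tau(e)$, so (4) gives $R(e,y+\frac12)=1+p_f\,\mathbb E_bR(e-1+b,y+\frac32)$. Since $R$ is $1$-Lipschitz, the conditional mean of $\hat Z-Z$ is $O(1)$.

Stationarity gives $\mathbb E\hat Z^2\le\mathbb EZ^2+Q$. Also $|Z|\le y+CT$. Using (17), and then (11) and (12),

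$$
\begin{aligned}
\mathbb E(\hat Z-Z)^2&=\mathbb E\hat Z^2-\mathbb EZ^2-2\,\mathbb E[Z(\hat Z-Z)]\\
&\le Q+C\,\mathbb E[(y+T)(\beta+\mathbf 1_{\mathcal A})]\le C(Q+1).
\end{aligned}
$$

On $\mathcal A^c\cap\{b=1\}$ we have $\hat Z-Z=-J+O(1)$. Hence $\beta\,\mathbb E[J^2\mathbf 1_{\mathcal A^c}]\le C(Q+1)$. By the Cauchy–Schwarz inequality and (16),

$$\mathbb E\chi\le C\sqrt{\beta(Q+1)}.\tag{18}$$

**Step 6: conclusion.** By (14), (18) and (11),

$$\eta^2\le C\beta(Q+1)\le C(1/B+\beta+\beta\eta).$$

Since $\eta$ is finite, $\eta\le C(\sqrt\beta+1/\sqrt B)$. Substitution in (10) proves the stated inequality. Together with Theorem 1, it gives the two limits. ∎

## Appendix D: Proof of Theorem 3

Let $m_t=\nu(y_t-a_t)$, so that $m_1=\xi_1$ and $m_{t+1}=(1-d_t)m_t+\xi_{t+1}$. The $\xi_t$ remain martingale differences when we condition on the entire link process, the side information and the private randomness.

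**Part (i).** Fix a policy and a horizon $n$. Redefine $d_n=1$, which changes no cost up to slot $n$. Telescoping $\mathbb Em_t$, $\mathbb Em_t^2$ and $\mathbb E[a_tm_t]$ over $1\le t\le n$ gives, respectively,

$$\sum_t\mathbb E[d_tm_t]=0,\qquad\sum_t\mathbb E[d_tm_t^2]=n\sigma^2,\qquad\sum_t\mathbb Em_t=\sum_t\mathbb E[d_t(a_t+1)m_t].$$

By the first identity, we may replace $a_t+1$ by $a_t-T$ in the third.

On every sample path, $\sum_td_ta_t=n$ and $\sum_td_ta_t^2=\sum_t(2a_t-1)$. With $A_n=\frac1n\sum_t\mathbb Ea_t$, it follows that

$$0\le\frac1n\sum_t\mathbb E[d_t(a_t-T)^2]\le2A_n-1-T+o(1).$$

In particular, $2A^*-1-T\ge0$. By the Cauchy–Schwarz inequality and Proposition 1,

$$\frac1n\sum_t\mathbb E\Delta_t\ge\nu A_n-\sigma\sqrt{2A_n-1-T+o(1)}-\gamma.\tag{19}$$

A blind sensor can reproduce the law of the AoI by simulating an independent copy of the source. Hence $A_n\ge A^*-o(1)$ along a subsequence. Put $x=(A_n-A^*)^+$. Along that subsequence, the right side of (19) is at least

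$$\nu A^*-\sigma\sqrt{2A^*-1-T}+\big(\nu x-\sigma\sqrt{2x}\big)-\gamma-o(1).$$

The inequality $\nu x-\sigma\sqrt{2x}\ge-\sigma^2/(2\nu)$ completes part (i).

**Part (ii).** Let $L$ be even, $B=1$ and $h_t\equiv1$, with no side information. Energy arrives surely in slots congruent to $-1$ or $0$ modulo $4L$. It arrives independently with probability $4/9$ in slots congruent to $L$, and never otherwise.

At every multiple of $4L$, the battery is full both before and after the slot, whatever the action. Transmitting there is free, so the problem splits into frames of length $4L$. If $\Sigma$ is the sum of the squared gaps between deliveries in a frame, the total AoI in that frame is $(\Sigma+4L)/2$. A blind sensor has two options.

- It transmits in some slot $s\le L$ of the frame. It then obtains another unit with probability $4/9$, so $\mathbb E\Sigma\ge s^2+\frac79(4L-s)^2\ge8L^2$. Equality holds if $s=L$ and the extra unit, when present, is used in slot $5L/2$.
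- It keeps its unit beyond slot $L$, so any arrival in that slot is lost. Then $\Sigma\ge8L^2$, with equality if it transmits in slot $2L$.

The two options tie, and $A^*=L+\frac12$.

A sensor that observes the source can take the best schedule of the first kind when $m_L>0$, and of the second kind otherwise, with indices counted from the start of the frame. Its average AoI is still $A^*$. Under this policy $\mathbb Em_t=-\mathbb Em_L^-$ for $L<t\le2L$, and $\mathbb Em_t=0$ in the other slots of the frame. By (3),

$$\theta^*\le\nu A^*-\tfrac14\,\mathbb Em_L^-+\max_xg(x).$$

The central limit theorem for stationary ergodic martingale differences, together with $\mathbb Em_L^2=\sigma^2L$, gives $\mathbb Em_L^-\sim\sigma\sqrt{L/(2\pi)}$. Letting $L\to\infty$ proves the claim. ∎
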